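\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\bf Which superoptimal regimes can be identified?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A superoptimal regime maps the treatment that an individual would naturally receive to the best treatment for such individuals. Bounds can identify this map even when they do not identify its value. We ask which maps can be identified when there are more than two treatments and treatment selection is unrestricted, and we give a complete classification. For a binary outcome, a regime is identifiable if and only if it has no cycle of length three and every treatment that it overrides leads to one common treatment in at most two steps. No number of conventional trials or instruments can identify any other regime, even if the joint distribution of all potential outcomes is known. Conversely, each regime of this form is identified at some law of an instrumental variable model. We also classify the rules that can be identified on a subset of the natural treatment values. The restriction is specific to binary outcomes: with three outcome values and $K$ treatments, every regime is identifiable from an instrument with $K+1$ levels. Finally, we classify the regimes that are identifiable from a perfect trial combined with observational data. For a binary outcome, these are only the static regimes and usual care.
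\end{abstract}

\noindent{\it Keywords: Causal inference, Instrumental variables, Multi-valued treatments, Natural treatment values, Partial identification}

\section{Introduction}
Doctors often choose among several treatments, using information that never enters a database. Their intended choice, the natural treatment value, is then a useful input to a decision rule. The best rule that uses this input is called superoptimal \citep{SLS}. It might say that patients who would have received drug 1 do best on drug 3, that those who would have received drug 2 do best on drug 4, and that prescriptions of drugs 3 and 4 should be left alone.

The natural treatment value is useful only under unmeasured confounding, where causal effects can often only be bounded. \citet{LSS} distinguished identification of a regime from identification of its value, and showed for a binary treatment that bounds can be informative enough to determine the superoptimal regime. With more treatments, one might expect that any superoptimal regime could be established in this way, given sufficiently favorable data.

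This expectation is wrong. When the outcome is binary, no collection of conventional trials, observational cohorts and instruments can establish the four-drug rule above for a given group of decision makers. This is so whatever the sample sizes, effect sizes and instrument strengths, unless one makes assumptions about how treatment is selected. Some rules that look more complicated can be established.

\subsection{Our contribution}
We determine exactly which regimes are identifiable (Table \ref{tab}). The main result, Theorem \ref{thm:main}, concerns binary outcomes. Its negative half covers every model that leaves treatment selection unrestricted, including models in which the joint law of the potential outcomes is known. Its positive half is attained in an ordinary instrumental variable (IV) model. Theorem \ref{thm:partial} extends the classification to rules that are identified only for some natural treatment values. Corollary \ref{cor:regret} shows that the obstruction is not an artifact of ties: almost every law whose superoptimal regime has a forbidden form has positive minimax regret. We then study trials combined with observational data (Theorem \ref{thm:trial}) and instruments with non-binary outcomes (Theorem \ref{thm:three}).

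\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|}
\hline
Outcome values & Trial and observational data & Instruments\\
\hline
Two & Static regimes and usual care & Two-step hub regimes\\
Three & Some one-step hub regimes & All regimes\\
Four or more & One-step hub regimes & All regimes\\
\hline
\end{tabular}
\caption{Identifiable superoptimal regimes with at least three treatments. See Definition \ref{def:hub} for hub regimes, and Theorem \ref{thm:trial} for the exact class in the second row.}
\label{tab}
\end{table}

\subsection{Relation to previous work}
The closest work is \citet{LSS}, from which we take the notion of local identification of a regime. For non-binary treatments, they gave valid bounds on conditional value functions and left further study open. Rules that use the natural treatment value also appear in the bandit literature \citep{BFP,FPB}.

It is well known that experimental and observational data together identify effects on the treated for a binary treatment, but not in general for other treatments \citep{SP}. \citet[Proposition H.1]{LSS2} compare designs according to whether they identify sequential superoptimal regimes with non-binary treatments. Such non-identification results say that identification fails at \emph{some} observed law. We characterize the regimes for which it fails at \emph{every} observed law.

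Other work starts from a given observed law and computes bounds \citep{BP,LP,Duarte}. \citet{Manski} used bounds to find the dominated rules when a binary covariate is missing from an experiment, and \citet{Hruza} learn minimax rules for categorical treatments as functions of measured covariates. \citet{Song} characterize the joint laws of the potential outcomes that are compatible with a categorical IV model. We use their inequalities in one construction. Our negative result concerns the ambiguity that remains once this joint law is known. Its proof uses two classical devices: moving mass around cycles in a table with fixed margins \citep{DS}, and decomposing such a table into strongly connected blocks \citep{DM}. We are not aware of an earlier classification of identifiable superoptimal regimes.

\section{Data structure and estimands}
Let $A\in\cA=\{1,\dots,K\}$, $K\geq2$, be the natural treatment value. The outcome $Y$ takes values in a finite set $\cY\subset\mathbb{R}$, and larger values are preferred. All statements are conditional on one value of the measured covariates $L$, which we suppress. We call the vector of potential outcomes $S=(Y^a)_{a\in\cA}$ the response type, and we assume consistency, $Y=Y^A$, throughout.

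We observe $(Z,A,Y)$, where $Z$ has finitely many levels, each of positive probability. It can index hospitals, doctors, studies or trial arms. We seek a regime for the decision makers at one level, labeled $Z=0$, and use the other levels as sources of information. The \emph{target law} $Q$ is the law of $(S,A)$ given $Z=0$.

\begin{definition}[Superoptimal regime]
A regime is a map $g:\cA\to\cA$. It is superoptimal if $g(a)$ maximizes $\E_Q(Y^b\mid A=a)$ over $b\in\cA$ for every $a$ with $Q(A=a)>0$.
\end{definition}

When $Z=0$ denotes usual care, this is the usual superoptimal regime. When $Z$ is an instrument, it is the $(L,A,Z)$-optimal regime of \citet{SLS} at one, arbitrary, value of $(L,Z)$. Regimes that ignore $Z$ are treated in Proposition \ref{prop:pool}. A constant map is a static regime, and the identity map is usual care.

\section{Identification}
\subsection{Preliminary definitions}
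A model $\cM$ is a set of laws of $(Z,A,S)$. A member of $\cM$ is \emph{compatible} with an observed law $P$ if it induces $P$ as the law of $(Z,A,Y)$. We consider only observed laws that have a compatible member. A \emph{partial regime} is a map $g:I\to\cA$, where $\emptyset\neq I\subseteq\cA$.

\begin{definition}[Identified and identifiable regimes]\label{def:id}
A partial regime $g$ is \emph{identified} at $P$ if the target law of every compatible member of $\cM$ satisfies
\begin{equation}\label{eq:id}
\E_Q\big[(Y^{g(a)}-Y^b)\,1\{A=a\}\big]>0\qquad\text{for all }a\in I,\ b\neq g(a).
\end{equation}
It is \emph{identifiable} in $\cM$ if it is identified at some $P$.
\end{definition}

This is local identification in the sense of \citet{LSS}, except that we require a unique maximizer instead of fixing a rule for ties. Corollary \ref{cor:regret} addresses this difference. Condition \eqref{eq:id} concerns sharp bounds on the contrasts themselves, so a better bounding method cannot overcome a failure of identifiability.

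We say that $g$ \emph{keeps} $a\in I$ if $g(a)=a$, and that it \emph{overrides} $a$ otherwise. We write $g^2(a)=g(g(a))$ whenever this is defined.

\begin{definition}[Hub regimes]\label{def:hub}
A regime $g$ is a \emph{one-step hub regime} if there is $h\in\cA$ such that $h\in\{a,g(a)\}$ for every overridden $a$. It is a \emph{two-step hub regime} if there is $h\in\cA$ such that
\[
h\in\{a,g(a),g^2(a)\}\ \text{ for every overridden }a,\qquad\text{and}\qquad g^2(h)\in\{h,g(h)\}.
\]
\end{definition}

Given the first condition in the display, the second says exactly that $g$ has no cycle of length three. Every one-step hub regime is a two-step hub regime. For $K=2$ all four regimes are one-step hub regimes, so the restrictions below cannot be seen with a binary treatment.

\subsection{Assumptions and identification results}
For a finite measure $Q$ on $\cY^K\times\cA$, let $\cF(Q)$ be the set of nonnegative measures that give $S$ the same distribution as $Q$ does, and likewise for $(A,Y)$. Its members differ only in how response types are matched to treatments. It is a compact convex polytope.

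\begin{assumption}[Unrestricted selection]\label{ass}
If a member of $\cM$ has observed law $P$ and target law $Q$, then every $Q'\in\cF(Q)$ is the target law of a member of $\cM$ that is compatible with $P$.
\end{assumption}

The \emph{IV model} consists of all laws with $S\independent Z$; the exclusion restriction is implicit in the notation $Y^a$. It satisfies Assumption \ref{ass}, because we can replace $Q$ by $Q'$ and leave the other levels unchanged. The assumption continues to hold if some levels are perfect trial arms. It also survives any restriction on the law of $S$, such as monotone treatment response or complete knowledge of that law.

\begin{theorem}[Binary outcomes]\label{thm:main}
Let $\cY=\{0,1\}$. Under Assumption \ref{ass}, every identifiable regime is a two-step hub regime. Conversely, every two-step hub regime is identifiable in an IV model with at most $K^2+2K+2$ instrument levels.
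\end{theorem}

Draw an arrow $a\to g(a)$ for each override. Then
\[
1\to2\to3\to4\qquad\text{and}\qquad 1\to2\rightleftarrows3\leftarrow4
\]
are identifiable, whereas the rule $1\to3$, $2\to4$ from the introduction is not.

\begin{example}\label{ex:cycle}
Let $A$ be uniform on three treatments, and suppose that only treatment $A+1$ (modulo 3) succeeds. The law under which only $A-1$ succeeds has the same distributions of $S$ and of $(A,Y)$. Thus the cyclic regime is not identified, and every randomized rule has regret at least $1/2$ under one of the two laws. This example relies on symmetry. Theorem \ref{thm:main} shows that no departure from symmetry can make a cycle of length three identified.
\end{example}

Theorem \ref{thm:main} is the case $I=\cA$ of the next result. For a partial regime $g$, define
\[
N=\{a\in I:g(a)\neq a\},\qquad T=g(N)\cap I.
\]
Thus $T$ contains the replacement treatments for which $g$ also makes a recommendation.

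\begin{theorem}[Partial regimes]\label{thm:partial}
Let $\cY=\{0,1\}$, and consider the following conditions on $g:I\to\cA$.
\begin{enumerate}[(i)]
\item There is $h\in\cA$ such that $h\in\{a,g(a),g^2(a)\}$ for all $a\in N$ with $g(a)\in I$, and such that $g^2(h)\in\{h,g(h)\}$ if $g^2(h)$ is defined.
\item $g(t)\notin I$ for all $t\in T$.
\item There are distinct $c,c',e\in I$ with $g(c)=c'$, $g(c')=c$, $g(e)\notin I$ and $T\subseteq\{c,c',e\}$.
\end{enumerate}
If one of them holds, then $g$ is identifiable in an IV model with at most $K^2+2K+2$ levels. If none holds, then for every law $Q$ there are $Q'\in\cF(Q)$, $a\in I$ and $b\neq g(a)$ such that
\begin{equation}\label{eq:dom}
Q'(A=a,\ Y^{g(a)}>Y^b)=0.
\end{equation}
In that case $g$ is not identifiable in any model satisfying Assumption \ref{ass}.
\end{theorem}

Statement \eqref{eq:dom} is stronger than a failure of \eqref{eq:id}. The data cannot exclude that one of the recommendations is matched or beaten by a fixed alternative for \emph{every} individual to whom it applies.

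\begin{corollary}\label{cor:shape}
Let $\cY=\{0,1\}$ and suppose that Assumption \ref{ass} holds. An identified partial regime has no cycle of length three or more, and no chain of overrides through five distinct treatments. At most one treatment that it keeps is used to replace another treatment.
\end{corollary}

Neither half of the classification depends on exceptional laws. In an IV model, the observed laws at which $g$ is identified form a relatively open set (Lemma \ref{lem:open}), so the examples can be perturbed to have strictly positive probabilities. For the negative half, define the regret of a possibly randomized regime as the superoptimal value minus the value of the regime, both at $Z=0$.

\begin{corollary}\label{cor:regret}
Let $\cY=\{0,1\}$. For Lebesgue almost every $Q$ the superoptimal regime is unique, and the following holds. If this regime is not a two-step hub regime, there are $Q'\in\cF(Q)$ and $\eta>0$ such that every randomized regime has regret at least $\eta$ under $Q$ or under $Q'$.
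\end{corollary}

Under Assumption \ref{ass}, the two laws generate the same data. The bound $\eta$ therefore applies to the expected regret of every estimated regime, at every sample size and under any convention for ties.

\subsection{Interpretation in practice}
With three treatments, only the two cyclic regimes are excluded. With four, 65 of the 256 regimes are excluded: 38 contain a cycle of length at least three, and 27 make overrides within each of two disjoint pairs. As $K$ grows, the identifiable proportion vanishes faster than exponentially (Appendix \ref{app:cor}).

These results concern proof that a regime is best. They do not prevent bounds from showing that a regime improves on usual care, as in the conventionality criteria of \citet{LSS}. They also concern the mean of the outcome itself, and do not cover utilities with treatment-specific costs.

To establish an excluded regime for a binary outcome, an investigator must leave Assumption \ref{ass}. One option is to restrict selection, for example through a front-door model. Another is to record the natural treatment value and then randomize treatment. Adding conventional trials or instruments will not suffice.

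\section{Case study: A trial combined with observational data}
The \emph{trial model} is the IV model in which $Z\in\{0\}\cup\cA$ and $A=Z$ whenever $Z\neq0$. For $K=2$ and under positivity, it identifies all the means $\E_Q(Y^b\mid A=a)$. A third treatment changes the situation considerably.

\begin{theorem}\label{thm:trial}
Let $K\geq3$. A regime $g$ is identifiable in the trial model if and only if one of the following holds.
\begin{enumerate}[(a)]
\item $|\cY|=2$, and $g$ is static or is usual care.
\item $|\cY|=3$, $g$ is a one-step hub regime, and either $g$ keeps no treatment or there is no $a$ for which $a,g(a),g^2(a)$ are distinct.
\item $|\cY|\geq4$, and $g$ is a one-step hub regime.
\end{enumerate}
\end{theorem}

For a binary outcome, an identified superoptimal regime is thus always one that was already implemented at some level of $Z$. Within a covariate stratum, this design never identifies a new rule as superoptimal.

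\section{Case study: Instrumental variables}
Confounded treatment choices carry information on the joint law of the potential outcomes that perfect trial arms lack. This explains the gap between Theorems \ref{thm:main} and \ref{thm:trial}.

\begin{example}
Let $K=3$. Under usual care, $(A,Y)$ equals $(1,0)$, $(2,1)$ and $(3,1)$ with probability $1/3$ each. A trial gives success probabilities $0$, $2/3$ and $1/3$ for the three treatments. Half of the successes under treatment 2 then occur among those with $A\in\{1,3\}$, but we do not know in which group. Now add a cohort in which everyone receives treatment 2 or 3 and nobody succeeds. It shows that $Y^2=Y^3=1$ is impossible. Hence $Y^2=1$ whenever $A=1$ under usual care, and the regime that replaces 1 by 2 and keeps 2 and 3 is identified.
\end{example}

With one more outcome value, such information removes all restrictions. It does so with no more levels than the trial model has.

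\begin{theorem}\label{thm:three}
If $|\cY|\geq3$, every regime is identifiable in the IV model with $K+1$ levels.
\end{theorem}

Finally, an investigator might seek the best regime among those that are not allowed to depend on $Z$. Theorem \ref{thm:main} does not apply to this constrained problem, because exchanging individuals between levels of $Z$ can violate $S\independent Z$.

\begin{proposition}\label{prop:pool}
Let $\cY=\{0,1\}$. For every regime $g$ there is an observed law of an IV model such that, under every compatible law and for every $a$, $g(a)$ is the unique maximizer of $\E(Y^b\mid A=a)$.
\end{proposition}

Thus, a cyclic regime can be identified as the best common rule for several decision makers, although it can never be identified as the best rule for any one of them.

\section{Future directions}
We have not minimized the number of instrument levels in Theorem \ref{thm:main}, and our constructions use very strong instruments. A classification for a fixed number of levels would help in planning studies. Monotonicity assumptions link treatment choices across levels and need not satisfy Assumption \ref{ass}; we do not know which regimes they make identifiable. The analogous question for time-varying natural treatment values is also left open.

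\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

Appendix \ref{app:neg} proves the negative half of Theorem \ref{thm:partial}, and Appendix \ref{app:pos} proves the positive half. Appendix \ref{app:cor} derives Theorem \ref{thm:main} and the corollaries. Appendix \ref{app:case} contains the proofs for the two case studies.

We use the following terms for a finite measure on pairs $(s,a)\in\{0,1\}^K\times\cA$. A \emph{unit} is a pair $(s,a)$ of positive mass. A \emph{cell} is a value $(a,y)$ of $(A,Y)$ of positive mass, and it is a \emph{failure cell} if $y=0$. The unit $(s,a)$ \emph{sits in} the cell $(a,s_a)$. The unit, or its type $s$, \emph{fits} a cell $(b,y)$ if $s_b=y$. For $a\in I$ and $b\neq g(a)$, an \emph{$(a,b)$-witness} is a unit $(s,a)$ with $s_{g(a)}=1$ and $s_b=0$.

Suppose that units $u_1,\dots,u_n$ of a measure $R$ sit in distinct cells $\gamma_1,\dots,\gamma_n$, and that $u_i$ fits $\gamma_{i+1}$, with indices modulo $n$. A \emph{rotation} reassigns the same small positive mass of each $u_i$ to the treatment of $\gamma_{i+1}$, without changing its type. The mass of every type and every cell is preserved, so the result belongs to $\cF(R)$.

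\subsection{Proof of necessity in Theorem \ref{thm:partial}}\label{app:neg}
Suppose that, for some $Q$, every member of $\cF(Q)$ has an $(a,b)$-witness for all $a\in I$ and $b\neq g(a)$. We must show that (i), (ii) or (iii) holds. If $N$ is empty, (ii) holds, so assume $N\neq\emptyset$. We will repeatedly use the following immediate implication:
\begin{equation}\label{eq:hub}
\text{if } g(t)=h \text{ for all } t\in T\setminus\{h\},\text{ then (i) holds.}
\end{equation}

\subsubsection{Reduction to individuals for whom the regime succeeds}
Let $E=\{(s,a):a\in I,\ s_{g(a)}=1\}$. Choose $Q_1\in\cF(Q)$ to minimize the mass of $E$, and let $R$ be the restriction of $Q_1$ to $E$. For any $R'\in\cF(R)$, the measure $R'+(Q_1-R)$ belongs to $\cF(Q)$. By minimality, $R'$ is concentrated on $E$. All witnesses lie in $E$, where $Q_1-R$ has no mass. Hence every $R'\in\cF(R)$ has two properties.
\begin{itemize}
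\item[(P1)] Every unit $(s,a)$ has $a\in I$ and $s_{g(a)}=1$.
\item[(P2)] There is an $(a,b)$-witness for all $a\in I$ and $b\neq g(a)$.
\end{itemize}
From now on we work in $\cF(R)$, whose members all have the same cells. The pair $(a,0)$ is a cell if and only if $a\in N$. One direction is (P1), and the other is (P2) with $b=a$.

\subsubsection{A block of cells}
By convexity, some $R^\circ\in\cF(R)$ has a support that contains the supports of all members of $\cF(R)$. Draw an arc from a cell $\gamma$ to a cell $\gamma'$ if a unit of $R^\circ$ sits in $\gamma$ and fits $\gamma'$. Say that $\gamma$ \emph{reaches} $\gamma'$ if there is a directed path, possibly of length zero, from $\gamma$ to $\gamma'$.

Among the strongly connected components that contain a failure cell, choose one, $\beta$, that is not reached from any of the others. Then every failure cell that reaches $\beta$ belongs to $\beta$. Put
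\[
F=\{b:(b,0)\in\beta\},\qquad \emptyset\neq F\subseteq N.
\]
The block $\beta$ has two further properties.
\begin{itemize}
\item[(P3)] If a unit of $R^\circ$ of type $s$ sits in $\beta$ and fits a cell $(d,y)$ that reaches $\beta$, then $s_{g(d)}=1$.
\item[(P4)] If $t\in T$ and the cell $(t,y)$ reaches $\beta$, then $(t,y)\in\beta$. If moreover $y=1$, then every $p\in N$ with $g(p)=t$ belongs to $F$.
\end{itemize}
For (P3), if the unit sits in $(d,y)$, use (P1). Otherwise take a shortest path from $(d,y)$ to the cell of the unit. Together with the unit, this path gives a rotation after which $(s,d)$ has positive mass, and (P1) applies again.

For (P4), the case $y=0$ holds by the choice of $\beta$. Let $y=1$, and take any $p\in N$ with $g(p)=t$; there is at least one. By (P1), there is an arc from $(p,0)$ to $(t,1)$. Thus $(p,0)$ reaches $\beta$ and so belongs to $\beta$. It follows that $(t,1)\in\beta$.

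\subsubsection{The case in which both cells of a treatment reach the block}
Suppose that $(d,0)$ and $(d,1)$ are cells and that both reach $\beta$. Every unit fits one of them, so every cell reaches $\beta$. By (P3), every unit of $R^\circ$ that sits in $\beta$ has $s_h=1$, where $h=g(d)$. By (P4), all cells of any $t\in T$ lie in $\beta$. If $g(t)\neq h$, there could therefore be no $(t,h)$-witness, contrary to (P2). So $g(t)=h$ for all $t\in T$, and (i) follows from \eqref{eq:hub}.

For the rest of the proof, we may assume that
\begin{equation}\label{eq:one}
\text{each treatment has at most one cell that reaches }\beta.
\end{equation}

\subsubsection{An exchange lemma}
Let $G=\{t\in T:(t,1)\in\beta\}$ and $V=F\cup G$. By \eqref{eq:one}, the union is disjoint, and each $v\in V$ has exactly one cell in $\beta$, which we denote by $[v]$. By (P4), $G\subseteq g(F)$.

Take $a\in F\cup T$ and $b\in F$ with $b\neq g(a)$. In any member of $\cF(R)$, an $(a,b)$-witness fits $[b]$, so its cell reaches $\beta$. That cell lies in $\beta$, by \eqref{eq:one} if $a\in F$ and by (P4) if $a\in T$. Therefore $a\in V$ and the witness sits in $[a]$. In particular,
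\begin{equation}\label{eq:out}
t\in T\setminus V\quad\text{implies}\quad F=\{g(t)\}.
\end{equation}

Define a directed graph $H$ on $V$ as follows. For distinct $a,b\in V$, write $a\leadsto b$ if
\[
b\in F\text{ and }b\neq g(a),\qquad\text{or}\qquad b\in G\text{ and }b=g(a).
\]
If $a\leadsto b$, then \emph{every} member of $\cF(R)$ has a unit that sits in $[a]$ and fits $[b]$. For the first kind of arc we have just shown this, and for the second it follows from (P1).

\begin{lemma}\label{lem:ex}
Let $a\in F$ and $c\in V$ satisfy $g(c)\notin\{a,g(a)\}$. Suppose that either $x=g(c)\in F$ or $x=g(a)\in G$. Then $H$ has no path from $x$ to $c$ that avoids $a$. In particular, $x\neq c$.
\end{lemma}

\begin{proof}
Both $c$ and $x$ differ from $a$. Suppose that there is such a path, possibly of length zero, and take it to be simple. Choose $R'\in\cF(R)$ to minimize the total mass of $(a,g(c))$-witnesses. By (P2), $R'$ has such a witness $w$. Its type has $s_{g(c)}=0$ and $s_{g(a)}=1$, so it fits $[x]$ in either case. Its cell therefore reaches $\beta$, and equals $[a]$ by \eqref{eq:one}.

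Since $a\in F$ and $a\neq g(c)$, we have $c\leadsto a$. We can thus rotate in $R'$, moving $w$ from $[a]$ to $[x]$, continuing along the path to $[c]$, and returning to $[a]$. By (P1), the unit that moves from $[c]$ to $[a]$ has $s_{g(c)}=1$, so it does not become an $(a,g(c))$-witness. No other move involves treatment $a$. The mass of these witnesses has decreased, which is a contradiction.
\end{proof}

\subsubsection{Completion of the classification}
\paragraph{Case 1: $G\neq\emptyset$.}
Take $t\in G$ and $p\in F$ with $g(p)=t$. Then $g(t)\in\{p,t\}$, since otherwise Lemma \ref{lem:ex} is contradicted with $(a,c,x)=(p,t,t)$.

Suppose that $g(t)=p$. If some $a\in F\setminus\{p\}$ had $g(a)\neq p$, the path $p\leadsto t$ would contradict the lemma with $c=t$ and $x=p$. So $g$ maps $F\setminus\{p\}$ to $p$, and $G\subseteq g(F)$ gives $G=\{t\}$. By \eqref{eq:out}, $g$ also maps $T\setminus V$ to $p$. Now \eqref{eq:hub} applies with $h=p$.

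Suppose instead that $g(t)=t$. For each $c\in F\setminus\{p\}$ we have $t\leadsto c$, so the lemma with $a=p$ and $x=t$ gives
\begin{equation}\label{eq:pt}
g(c)\in\{p,t\}\qquad\text{for all }c\in F\setminus\{p\}.
\end{equation}
Again $G=\{t\}$. There are two possibilities.
\begin{itemize}
\item The only element of $N$ that is mapped to $t$ is $p$. Then \eqref{eq:out} and \eqref{eq:pt} show that $g$ maps $T\setminus\{p,t\}$ to $p$. So every $a\in N$ with $g(a)\in I$ has $p\in\{a,g(a),g^2(a)\}$. Also $g^2(p)=g(p)$, and (i) holds with $h=p$.
\item Another $p'\in N$ is mapped to $t$. Then $p'\in F$ by (P4). Applying \eqref{eq:pt} to both $p$ and $p'$ shows that $g$ maps all of $F$ to $t$. As $|F|\geq2$, \eqref{eq:out} gives $T\subseteq F\cup\{t\}$, and \eqref{eq:hub} applies with $h=t$.
\end{itemize}

\paragraph{Case 2: $G=\emptyset$.}
If $F=\{h\}$, then \eqref{eq:out} and \eqref{eq:hub} give (i). So let $|F|\geq2$. Then $T\subseteq F$ by \eqref{eq:out}, and each element of $F$ is mapped either into $F$ or outside $I$. If all are mapped outside $I$, (ii) holds. Otherwise choose $c\in F$ with $c'=g(c)\in F$.

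If $g$ maps $F\setminus\{c'\}$ to $c'$, then \eqref{eq:hub} applies. So suppose that some $e\in F\setminus\{c,c'\}$ has $g(e)\neq c'$. By Lemma \ref{lem:ex}, no path from $c'$ to $c$ avoids $e$. The absence of the arc $c'\leadsto c$ means that $g(c')=c$. For any $f\in F\setminus\{c,c',e\}$ we then have $c'\leadsto f$. The arc $f\leadsto c$ must therefore be absent, which means that $g(f)=c$.

If $g(e)=c$, then \eqref{eq:hub} applies with $h=c$. If not, we can exchange the roles of $c$ and $c'$ in the preceding argument, and obtain $g(f)=c'$ for all $f\in F\setminus\{c,c',e\}$. No $f$ can satisfy both equations, so $F=\{c,c',e\}$. Since $g(e)\notin F$, we have $g(e)\notin I$, and (iii) holds. \qed

\subsection{Proof of sufficiency in Theorem \ref{thm:partial}}\label{app:pos}
\subsubsection{Two properties of the IV model}
The first lemma chooses instrument levels at which inequalities of \citet[Theorem 1]{Song} are tight.

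\begin{lemma}\label{lem:reveal}
Let $\nu$ be a law on $\{0,1\}^K$ with $n$ support points. There are at most $nK+1$ instrument levels, with $S\sim\nu$ at each, whose observed laws determine $\nu$ in the IV model.
\end{lemma}

\begin{proof}
Split the cube successively on coordinates $1,\dots,K$, and stop splitting a piece when it contains no support point. At most $n$ splits are made on each coordinate. This gives a partition into at most $nK+1$ product sets, in which each support point is a piece by itself.

For each piece $W=\prod_aW_a$, introduce a level $z_W$. At this level an individual takes the first treatment $a$ with $Y^a\notin W_a$, and takes treatment 1 if there is none. Under any compatible law, $S\in W$ implies $Y\in W_A$. Its type distribution $\nu'$ therefore satisfies
\[
\nu'(W)\leq P(Y\in W_A\mid Z=z_W)=\nu(W).
\]
Both sides sum to one over the partition. Hence equality holds throughout, and $\nu'=\nu$.
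\end{proof}

\begin{lemma}\label{lem:open}
Fix the law of $Z$. In the IV model and in the trial model, the observed laws at which $g$ is identified form a relatively open subset of the observed laws of the model.
\end{lemma}

\begin{proof}
The members of the model that violate \eqref{eq:id} form a compact set. Its image under the continuous map to observed laws is closed, and is the complement of the set in question.
\end{proof}

\subsubsection{Construction of the target law}
We construct a measure $Q$ with at most $K+2$ types that satisfies (P1), (P2) and $\cF(Q)=\{Q\}$. After normalization, (P1) and (P2) imply \eqref{eq:id}. Adding the levels of Lemma \ref{lem:reveal} forces every compatible target law into $\cF(Q)$. This identifies $g$ with at most $1+(K+2)K+1$ levels.

Write a type as the set of treatments that succeed, and put $O=\cA\setminus I$. Each unit listed below receives mass one, and masses are added if a unit is listed twice. We first build a measure for a \emph{core} $C$ with $T\subseteq C\subseteq I$. Its types are subsets of $C\cup O$. Its cells are $(c,0)$ for $c\in C\cap N$ and $(c,1)$ for $c\in C\setminus N$. In each case, (P1) and (P2) for treatments in $C$ can be read directly from the listed types.

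\paragraph{Core under (ii).}
Let $C=T$. For each $c\in C$, give treatment $c$ to the two types
\[
(C\setminus\{c\})\cup\{g(c)\}\qquad\text{and}\qquad O.
\]
The first fits no core cell other than $(c,0)$. Once these units have been placed, only the type $O$ remains. So the two margins determine the core measure.

\paragraph{Core under (iii).}
Let $C=\{c,c',e\}$ and $j=g(e)$. Give
\[
c\text{ to }\{e,c'\}\text{ and }\{c',j\};\qquad
c'\text{ to }\{e,c\}\text{ and }\{c,j\};\qquad
e\text{ to }\{c',j\}\text{ and }\{c,j\}.
\]
Among the core cells, $\{e,c'\}$ fits only $(c,0)$ and $\{e,c\}$ fits only $(c',0)$. The rest of $(c,0)$ can only be filled by $\{c',j\}$, and the rest of $(c',0)$ only by $\{c,j\}$. So the margins again determine the core measure.

\paragraph{Core under (i).}
If $h\notin I$, then $g(t)=h$ for all $t\in T$, and we use the core for (ii). Otherwise let $k=g(h)$ and $C=\{h\}\cup g^{-1}(h)\cup(\{k\}\cap I)$. Condition (i) gives $T\subseteq C$ and $g(C)\subseteq\{h,k\}$. Give each treatment $c\in C$ to the type $\{g(c)\}$. If $k=h$, there is only one type, and the margins determine the measure. If $k\neq h$, the type $\{k\}$ occupies $(h,0)$ and, when $k$ is kept, $(k,1)$. The type $\{h\}$ fits neither cell. These cells therefore use all the mass of type $\{k\}$, and the measure is again determined.

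\paragraph{The remaining treatments.}
Let $s^*=(C\cap N)\cup O$. Every $a\in N\setminus C$ has $g(a)\in s^*$. For the first two cores, this holds because $T\subseteq C\subseteq N$. For the third, $a\neq h$ and $g(a)\neq h$, so $g(a)\in I$ implies $g^2(a)=h$ and hence $g(a)\in C\cap N$.

For each $a\in I\setminus C$, give treatment $a$ to the type $\{a,g(a)\}$. If $a\in N$, also give treatment $a$ to the type $s^*$. Both units satisfy (P1). The first is an $(a,b)$-witness for every $b\notin\{a,g(a)\}$, and the second is an $(a,a)$-witness. Thus (P2) holds.

Finally, consider any member of $\cF(Q)$. For $a\in I\setminus C$, the only type containing $a$ is $\{a,g(a)\}$, because $a\notin T$. The cell $(a,1)$ therefore uses all of its mass. The type $s^*$ fits no core cell and none of these cells $(a,1)$. It must lie in the cells $(a,0)$ with $a\in N\setminus C$, and it has exactly enough mass to fill them. What remains has the margins of the core measure, and hence equals it. So $\cF(Q)=\{Q\}$. There are at most $|C|+1$ core types and $|I\setminus C|+1$ further types, as required. \qed

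\subsection{Consequences of Theorem \ref{thm:partial}}\label{app:cor}
\subsubsection{Proof of Theorem \ref{thm:main}}
When $I=\cA$, condition (i) defines a two-step hub regime, (ii) holds only for usual care, and (iii) is impossible. Usual care also satisfies (i). \qed

\subsubsection{Proof of Corollary \ref{cor:shape}}
Each of the three configurations contradicts (ii) and (iii), by inspection of $g$ on $T$. Consider (i). A cycle of length at least three must contain $h$, and then $g^2(h)\notin\{h,g(h)\}$. For a chain $a_1\to\dots\to a_5$ of distinct treatments, the conditions at $a_1$ and $a_3$ force $h=a_3$, with the same contradiction. If $a\to r$ and $a'\to r'$ are overrides to distinct kept treatments, then $h$ must lie in both of the disjoint sets $\{a,r\}$ and $\{a',r'\}$. \qed

\subsubsection{Proof of Corollary \ref{cor:regret}}
Outside finitely many hyperplanes, all treatments have positive probability and the superoptimal regime $g$ is unique. For $a\in\cA$ and $t\neq b$, define
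\[
\delta_{a,t,b}(Q)=\min_{Q'\in\cF(Q)}\E_{Q'}\big[(Y^t-Y^b)1\{A=a\}\big].
\]
This is a linear program in which $Q$ enters linearly and only through the right-hand side. By duality, $\delta_{a,t,b}$ is the maximum of finitely many linear functions of $Q$. None of them is identically zero, because $\delta_{a,t,b}=-1$ at a point mass with $A=a$, $Y^t=0$ and $Y^b=1$. Hence, for almost every $Q$, all the $\delta_{a,t,b}(Q)$ are nonzero.

If $g$ is not a two-step hub regime, \eqref{eq:dom} gives $\delta_{a,g(a),b}(Q)\leq0$ for some $a$ and $b\neq g(a)$. The inequality is then strict, so $g$ has positive regret under some $Q'\in\cF(Q)$. Every other randomized regime has positive regret under $Q$. The larger of the two regrets is thus a positive continuous function on the compact set of randomized regimes. Let $\eta$ be its minimum. \qed

\subsubsection{The proportion of identifiable regimes}
To specify a two-step hub regime, choose $h$, $g(h)$ and $B=g^{-1}(h)\setminus\{h\}$. With $j=|B|+1$, each of the other $K-j$ treatments is kept or mapped into $B$, which leaves at most $j^{K-j}$ choices. If $j\leq K/\sqrt{\log K}$, then $j^{K-j}/K^K\leq(\log K)^{-K/2}$. Otherwise,
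\[
j^{K-j}/K^K\leq K^{-j}\leq e^{-K\sqrt{\log K}}\leq(\log K)^{-K/2}.
\]
The proportion of two-step hub regimes is therefore at most $K^2\,2^K(\log K)^{-K/2}$.

\subsection{Proofs for the case studies}\label{app:case}
\subsubsection{Proof of Theorem \ref{thm:trial}}
\emph{Necessity.} Suppose that $g$ is identified, so that $\pi_a=Q(A=a)>0$ for all $a$. The data determine the law of $(A,Y)$ under $Q$ and, for each $b$, the law $\kappa_b$ of $Y^b$ given $A\neq b$. Separately for each $b$, choose laws $\kappa_{b,a}$, $a\neq b$, whose mixture with weights proportional to $\pi_a$ is $\kappa_b$. Given $(A,Y)=(a,y)$, draw the $Y^b$, $b\neq a$, independently from $\kappa_{b,a}$. Using the resulting law of $S$ in the trial arms gives a compatible law.

First take $\kappa_{b,a}=\kappa_b$, and let $h$ maximize the mean of $\kappa_b$. For $a\neq h$, no treatment outside $\{a,h\}$ is strictly better than $h$. So $g$ is a one-step hub regime.

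Next let $b,u,v$ be distinct and $y\in\cY$. Either $Q(Y^b<y,A\neq b)\geq\pi_u$ or $Q(Y^b\geq y,A\neq b)\geq\pi_v$. We can therefore choose the laws $\kappa_{b,\cdot}$ so that
\begin{equation}\label{eq:alt}
Y^b<y\text{ on }\{A=u\},\qquad\text{or}\qquad Y^b\geq y\text{ on }\{A=v\}.
\end{equation}

Let $|\cY|=2$ and $g(a)=t\neq a$. For $r\notin\{a,t\}$, apply \eqref{eq:alt} with $(b,u,v)=(t,a,r)$ and $y=\max\cY$. The first alternative contradicts identification at $a$, and the second forces $g(r)=t$. So every treatment other than $t$ is mapped to $t$. If $g(t)=k\neq t$, the same argument maps every treatment other than $k$ to $k$, which is impossible for $K\geq3$. Thus $g$ is static.

Let $\cY=\{y_0<y_1<y_2\}$. Suppose that $a$, $t=g(a)$ and $k=g(t)$ are distinct, and that $r$ is kept. Apply \eqref{eq:alt} with $(b,u,v,y)=(k,t,a,y_1)$. The first alternative contradicts identification at $t$, so we can arrange that $Y^k\geq y_1$ on $\{A=a\}$. Keeping this choice, apply \eqref{eq:alt} with $(b,u,v,y)=(t,a,r,y_2)$. The first alternative gives $Y^t\leq Y^k$ on $\{A=a\}$, and the second gives $Y^t\geq Y^r$ on $\{A=r\}$. Both contradict identification.

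\emph{Sufficiency.} Let $g$ be a one-step hub regime with hub $h$, and put $k=g(h)$. Let $A$ be uniform. Set $Y=\max\cY$ if $A$ is kept and $Y=\min\cY$ otherwise, and let $Y^b$ equal a constant $m_b\in\cY$ on $\{A\neq b\}$. Each $\kappa_b$ is degenerate, so the data determine $Q$. Set $m_b=\min\cY$ for $b\notin g(N)$, and note that $g(N)\subseteq\{h,k\}$. Then \eqref{eq:id} holds provided that
\begin{itemize}
\item $m_t>\min\cY$ for each $t\in g(N)$;
\item $m_t<\max\cY$ for each $t\in g(N)$ such that some treatment other than $t$ is kept;
\item $m_h>m_k$ if $k\neq h$ and some $a\notin\{h,k\}$ has $g(a)=h$.
\end{itemize}
Four outcome values always suffice to meet these requirements. Under (b), the second or the third requirement is vacuous, so three values suffice. Under (a), both are vacuous. \qed

\subsubsection{Proof of Theorem \ref{thm:three}}
Choose $y_0<y_1<y_2$ in $\cY$. Take $K$ equally likely types, indexed by $a\in\cA$. Type $a$ has $Y^a=y_1$, has $Y^{g(a)}=y_2$ if $g(a)\neq a$, and has outcome $y_0$ under all other treatments. At $Z=0$, type $a$ takes treatment $a$. At $Z=b\in\cA$, type $b$ takes $g(b)$ and all other types take $b$.

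Consider any compatible law, and let $n_b=|\{a\neq b:g(a)=b\}|$. Level 0 shows that $Y^b=y_1$ has probability at least $1/K$. Level $b$ shows that $Y^b=y_2$ and $Y^b=y_0$ have probabilities at least $n_b/K$ and $(K-1-n_b)/K$. The three bounds sum to one, so they are equalities. In particular, the events $\{A=b\}$ and $\{Y^b=y_1\}$ coincide almost surely at level 0.

If $b$ is overridden, the pair $(A,Y)=(b,y_1)$ never occurs at level $b$. Individuals with $Y^b=y_1$ must then take $g(b)$ at that level, where the outcome of $g(b)$ is always $y_2$. So $Y^b=y_1$ implies $Y^{g(b)}=y_2$. Because $S\independent Z$, this implication also holds at level 0. For each $t$, these implications account for the entire probability $n_t/K$ of $Y^t=y_2$. All remaining potential outcomes equal $y_0$. Thus the target law is the one we constructed, and it satisfies \eqref{eq:id}. \qed

\subsubsection{Proof of Proposition \ref{prop:pool}}
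If $g$ is constant with value $h$, let $S=\{h\}$ almost surely, let $A$ be uniform at one level, and add the levels of Lemma \ref{lem:reveal}. Otherwise let $S$ be uniform on the $K$ singletons, and suppose for the moment that this law is known.

For $a\neq t$, define two levels. At level $(a,t,+)$, type $\{t\}$ takes $a$ and all other types take $t$. At level $(a,t,-)$, type $\{t\}$ takes $t$ and all other types take $a$. The observed law determines the assignment of types at both levels. At the first, $\{t\}$ fits only the cell $(a,0)$ and fills it. At the second, only $\{t\}$ fits the cell $(t,1)$, which uses all of its mass.

Let $E_{at}$ denote the matrix with a one in position $(a,t)$ and zeros elsewhere. Up to adding a constant to each row, the matrix with $(u,b)$ entry
\[
K\,\E\big[Y^b1\{A=u\}\mid Z=(a,t,\pm)\big]
\]
equals $\pm(E_{at}-E_{tt})$. Define $D_{at}=K1\{g(a)=t\}-|g^{-1}(t)|$. Since $g$ is not constant, the only positive entry in row $a$ is in column $g(a)$. The columns sum to zero, so
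\[
D=\sum_{a\neq t}D_{at}(E_{at}-E_{tt}).
\]
For each $a\neq t$ with $D_{at}\neq0$, include the level with the sign of $D_{at}$, with probability proportional to $|D_{at}|$. In this mixture, $g(a)$ uniquely maximizes $\E[Y^b1\{A=a\}]$ for every $a$.

Finally, add the levels of Lemma \ref{lem:reveal} with total probability $\varepsilon>0$. They determine the law of $S$, and contribute at most $\varepsilon$ in absolute value to each contrast under any compatible law. For small $\varepsilon$, all the strict inequalities are preserved. \qed

\end{document}
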